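# On the Last-Iterate Rates of Value Iteration and Q-Learning with Finitely Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration and Q-learning are the basic fixed-point methods of reinforcement learning. Under the average-reward criterion the Bellman operator is only nonexpansive. Without mixing assumptions, the known guarantees after $n$ iterations are of order $n^{-1/2}$ for relaxed value iteration and $n^{-1/6}$ for Q-learning. We determine the worst-case rates of both methods. With $d$ states, the Bellman residual of relaxed value iteration is exactly of order $\min\{n^{-1/2},d/n\}$, for Markov chains, Markov decision processes and stochastic games alike. For a fixed number of states and actions, the rate of synchronous Q-learning is $n^{-1/3}$ up to logarithmic factors, and no deterministic stepsize schedule does better. The upper bounds follow from a Tauberian inequality that passes from averaged residuals to the last one at the price of a factor $d$.

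## 1. Introduction

Many algorithms in reinforcement learning repeatedly apply a Bellman operator $T:\mathbb R^d\to\mathbb R^d$, or a sampled version of it, through the recursion

$$v_{k+1}=v_k+\lambda_k(Tv_k-v_k). \tag{1}$$

With $\lambda_k=1/2$, this is value iteration with the aperiodicity transformation of Schweitzer (1971). With small stepsizes and sampled transitions, it is average-reward Q-learning (Abounadi et al., 2001). Progress is measured by the span of the residual $Tv_n-v_n$, which bounds the loss of the greedy policy.

Without discounting, two kinds of guarantees exist. The first gives fast rates, with constants that depend on the mixing or contraction properties of the instance (Schweitzer and Federgruen, 1979; Chen, 2025). These constants are unbounded already for two states. The second uses only nonexpansiveness and is uniform over instances. It gives $n^{-1/2}$ for value iteration (Baillon and Bruck, 1996; Cominetti et al., 2014; Lee and Ryu, 2025) and $n^{-1/6}$ under noise of bounded variance (Bravo and Cominetti, 2024).

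The rate $n^{-1/2}$ is sharp when the dimension may grow with $n$ (Bravo and Cominetti, 2018). To our knowledge, the worst case for a given number of states was unknown, even for policy evaluation. For Q-learning, there remained a gap between $n^{-1/6}$ and the statistical limit $n^{-1/2}$. This paper answers both questions.

The averages of the residuals telescope, and thus converge at rate $1/n$. The last residual can be slower only through oscillations. We show that an oscillation loses little amplitude only if the coordinates of the residual take nearly all values between their extremes. With $d$ coordinates there must be gaps, and these gaps force a decay.

**Contributions and outline.**

- Section 2 recalls the setting and the dimension-free bound. Section 3 proves the Tauberian inequality.
- Section 4 shows that value iteration has rate $\min\{n^{-1/2},d/n\}$, with a matching lower bound. In the linear case, this bounds the total variation speed of any $d$-state Markov chain. The $d/n$ bound also holds for multichain problems.
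- Section 5 shows that errors made at each step are amplified by a factor of at most $d$, up to a logarithm.
- Section 6 shows that Q-learning finds an $\varepsilon$-optimal policy in $\tilde O(\varepsilon^{-3})$ iterations for fixed $d$, and that it needs $\Omega(\varepsilon^{-3})$ iterations on a two-state problem.

## 2. Review of relaxed fixed-point iterations

For $x\in\mathbb R^d$, we write $\max x$ and $\min x$ for its extreme coordinates, $\operatorname{sp}(x)=\max x-\min x$, and $\|x\|=\max_i|x(i)|$. Inequalities are coordinatewise, and scalars are identified with constant vectors. Stepsizes belong to $(0,1]$, and we set

$$t_n=\sum_{k<n}\lambda_k,\qquad \tau_n=\sum_{k<n}\lambda_k(1-\lambda_k).$$

If all stepsizes are at most $1/2$, then $t_n/2\le\tau_n\le t_n$.

### 2.1 Bellman operators

We use two assumptions:

- **(A1)** For all $v,w\in\mathbb R^d$, $\max(Tv-Tw)\le\max(v-w)$. Equivalently, $T$ is monotone and commutes with the addition of constants.
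- **(A2)** There exist a bias $h\in\mathbb R^d$ and a gain $g\in\mathbb R$ such that $Th=h+g$.

The Bellman operator of a Markov decision process (MDP) with $d$ states satisfies (A1). So do its robust, optimistic and entropy-regularized versions, and the Shapley operator of a zero-sum stochastic game. The Bellman operator on Q-functions also satisfies (A1), with $d$ the number of state–action pairs.

Assumption (A2) holds for all finite weakly communicating MDPs. Under (A2), a policy that is greedy for $v$ has gain at least $g-\operatorname{sp}(Tv-v)$ from every state (see Puterman, 1994, Chapters 8 and 9).

**Normalization.** We may replace $T$ by $u\mapsto T(h+u)-h-g$, and $v_k$ by $u_k=v_k-h-t_kg$. This preserves Eq. (1) and the span of the residual. In proofs under (A2), we therefore assume $T0=0$, so that

$$\min u\le Tu\le\max u. \tag{2}$$

In particular, $\min(Tu-u)\le0\le\max(Tu-u)$, and all $u_k$ and $Tu_k$ stay in the cube $[\min u_0,\max u_0]^d$.

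### 2.2 Averaged and last residuals

Let $r_k=Tu_k-u_k$. The average $t_n^{-1}\sum_{k<n}\lambda_kr_k=(u_n-u_0)/t_n$ has norm at most $\operatorname{sp}(u_0)/t_n$. Likewise, for a constant stepsize, the generating function $\sum_kr_kz^k$ is bounded on $[0,1)$. Deducing $r_n=O(1/n)$ from such bounds is a Tauberian problem (Korevaar, 2004), which requires a control of oscillations. Nonexpansiveness alone gives the following.

**Theorem 1 (Cominetti et al., 2014).** *Let $T$ be a nonexpansive self-map of a bounded convex subset $C$ of a normed space, and let $v_0\in C$. Then the iterates of Eq. (1) satisfy $\|Tv_n-v_n\|\le\operatorname{diam}(C)/\sqrt{\pi\tau_n}$.*

Applied to the cube above, it gives $\operatorname{sp}(Tv_n-v_n)\le2\operatorname{sp}(v_0-h)/\sqrt{\pi\tau_n}$.

The dimension is known to restrict oscillations of linear maps. If $P$ is a $d\times d$ stochastic matrix, each eigenvalue $\mu$ of $P-I$ satisfies $|\operatorname{Im}\mu|\le\cot(\pi/d)|\operatorname{Re}\mu|$ (Dmitriev and Dynkin, 1946). This suggests the rate $d/n$. It does not prove it, because eigenvectors can be arbitrarily ill-conditioned, and it says nothing about nonlinear maps.

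## 3. A Tauberian inequality in finite dimension

This section deals only with sequences. Fix $n\ge1$ and vectors $x_0,\dots,x_{n+1}$ and $r_0,\dots,r_n$ in $\mathbb R^d$ such that $x_{k+1}=x_k+\lambda_kr_k$ for $0\le k\le n$. The last step is auxiliary, and by convention $\lambda_n=1$ and $t_{n+1}=t_n+1$. We assume that, for some $\varepsilon,\Delta\ge0$,

$$\max(x_j+r_j-x_k-r_k)\le\max(x_j-x_k)+\varepsilon\qquad(0\le k<j\le n), \tag{3}$$

$$\max(x_j-x_k)\le\Delta\qquad(0\le k\le j\le n+1). \tag{4}$$

### 3.1 Largest rise above a slope

For a slope $a\ge0$ and $0\le k\le n$, define

$$H_k(a)=\max_{k\le j\le n+1}\big\{\max(x_j-x_k)-a(t_j-t_k)\big\},\qquad \omega_k=\max_{k<j\le n+1}\frac{\max(x_j-x_k)}{t_j-t_k}.$$

Then $0\le H_k\le\Delta$, and $H_k(a)>0$ if and only if $a<\omega_k$. Moreover, $\omega_k\ge\max r_k$ and $H_n(a)=(\max r_n-a)_+$.

Tilted maxima of this kind appear in Riesz's rising sun lemma, and we will integrate them over slopes as in Aleksandrov-type maximum principles (Krylov, 1976). Their decrease is governed by a weighted distance from $a$ to the shifted coordinates of $r_k$:

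$$q_k(a)=\min_{1\le i\le d}\ \max\big\{\lambda_k(r_k(i)+\varepsilon-a),\ (1-\lambda_k)(a-r_k(i)-\varepsilon)\big\}\ \ge0.$$

**Lemma 2 (One-step decrease).** *If $k<n$ and $0\le a<\omega_{k+1}$, then $H_k(a)-H_{k+1}(a)\ge q_k(a)-\lambda_k\varepsilon$.*

**Proof.** Since $H_{k+1}(a)>0$, it is attained at some coordinate $i$ and some index $j+1$ with $k+1\le j\le n$. Let $F_l=x_l(i)-at_l$. Then $H_{k+1}(a)=F_{j+1}-F_{k+1}$ and $F_{l+1}-F_l=\lambda_l(r_l(i)-a)$. Maximality gives $F_{j+1}\ge F_j$, that is, $r_j(i)\ge a$.

Using the same coordinate and endpoint in $H_k(a)$, we get

$$H_k(a)\ge F_{j+1}-F_k=H_{k+1}(a)+\lambda_k(r_k(i)-a).$$

Using instead the endpoint $j$ and Eq. (3), we get

$$\begin{aligned}H_k(a)+\varepsilon&\ge F_j-F_k+r_j(i)-r_k(i)\\&=H_{k+1}(a)+(1-\lambda_j)(r_j(i)-a)+(1-\lambda_k)(a-r_k(i))\\&\ge H_{k+1}(a)+(1-\lambda_k)(a-r_k(i)).\end{aligned}$$

Hence $H_k(a)-H_{k+1}(a)+\lambda_k\varepsilon$ is at least both $\lambda_k(r_k(i)+\varepsilon-a)$ and $(1-\lambda_k)(a-r_k(i)-\varepsilon)$. ∎

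The dimension enters only through the next lemma.

**Lemma 3 (Gaps between coordinates).** *If an open interval $I$ contains at most $m-1$ of the numbers $r_k(i)+\varepsilon$, then*

$$\int_Iq_k(a)\,da\ge\lambda_k(1-\lambda_k)\frac{|I|^2}{2m}.$$

**Proof.** These numbers cut $I$ into at most $m$ intervals. On such an interval $(\alpha,\beta)$, we have $q_k(a)\ge\min\{\lambda_k(\beta-a),(1-\lambda_k)(a-\alpha)\}$. This function has integral $\lambda_k(1-\lambda_k)(\beta-\alpha)^2/2$. We sum over the intervals and apply the Cauchy–Schwarz inequality. ∎

### 3.2 Bounds on the last increment

**Proposition 4 (Exact case).** *Assume Eqs. (3) and (4) with $\varepsilon=0$. Let $\omega=\max r_n$, and let $d_k$ be the number of positive coordinates of $r_k$. If $\omega>0$, then all $d_k$ are positive and*

$$\sum_{k<n}\lambda_k(1-\lambda_k)\frac{\omega^2}{d_k}\le2\Delta\omega. \tag{5}$$

*In all cases, $\max r_n\le2d\Delta/\tau_n$.*

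**Proof.** Eq. (3) with $j=k+1$ gives $r_{k+1}\le(1-\lambda_k)r_k+\lambda_k\max r_k$. Thus $\omega_k\ge\max r_k\ge\omega$ for all $k\le n$. Suppose that $\omega>0$. Then Lemma 2 applies to all $a\in(0,\omega)$ and all $k<n$. At most $d_k-1$ coordinates of $r_k$ lie in $(0,\omega)$. We integrate over this interval with Lemma 3, sum over $k$, and use $\int_0^\omega H_0\le\Delta\omega$. ∎

When $\varepsilon>0$, the sequence $\max r_k$ need not be monotone. An exponential weight on the slopes replaces monotonicity.

**Proposition 5 (Perturbed case).** *Assume Eqs. (3) and (4), and $\lambda_k\le1/2$ for $k<n$. Let $b=24d(\varepsilon+\Delta/t_n)$. Then $\max r_k\le b$ for some $k\in\{1,\dots,n\}$, and*

$$\max r_n\le b\log(2+t_n/d).$$

**Proof.** If $b=0$, Eq. (4) gives $r_k\le0$ for all $k$. We thus assume $b>0$. Lemma 3 with $m=d+1\le2d$ gives, for $k<n$ and every interval $I$ of length $b$,

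$$\int_Iq_k\ge\frac{\lambda_kb^2}{8d}. \tag{6}$$

Suppose that $\omega_k>b$ for all $k\in\{1,\dots,n\}$. Integrating Lemma 2 over $(0,b)$ and summing gives $\Delta b\ge t_n\big(b^2/(8d)-\varepsilon b\big)$. This means $b\le8d(\varepsilon+\Delta/t_n)$, a contradiction. Hence $\omega_{k_0}\le b$ for some $k_0\in\{1,\dots,n\}$, which proves the first claim.

Let $E_k=\int_0^\infty e^{a/b}H_k(a)\,da$. For $k<n$, there are two cases.

- If $\omega_{k+1}\le b$, then $E_{k+1}\le\Delta\int_0^be^{a/b}da\le2\Delta b$.
- If $\omega=\omega_{k+1}>b$, we use $H_k\ge0=H_{k+1}$ on $[\omega,\infty)$, Lemma 2 on $(0,\omega)$, and Eq. (6) on $(\omega-b,\omega)$. Since $8e<24$, we obtain

$$E_k-E_{k+1}\ge e^{\omega/b-1}\frac{\lambda_kb^2}{8d}-\lambda_k\varepsilon b\,e^{\omega/b}\ge0.$$

By induction from $k_0$, we have $E_n\le2\Delta b$. If $y=\max r_n/b$ is positive, then $E_n=b^2(e^y-1-y)\ge b^2(e^y/2-1)$. Therefore $e^y\le2+4\Delta/b\le2+t_n/d$. ∎

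## 4. Value iteration

We now return to Eq. (1).

**Proposition 6 (Value iteration).** *Assume (A1) and (A2). For any stepsizes,*

$$\operatorname{sp}(Tv_n-v_n)\le\frac{2d\,\operatorname{sp}(v_0-h)}{\sum_{k<n}\lambda_k(1-\lambda_k)}.$$

**Proof.** After normalization, let $r_k=Tu_k-u_k$. By (A1) and Eq. (2), both $(u_k,r_k)$ and $(-u_k,-r_k)$ satisfy Eqs. (3) and (4), with $\varepsilon=0$ and $\Delta=\operatorname{sp}(u_0)$.

Let $\omega_+=\max r_n\ge0$ and $\omega_-=-\min r_n\ge0$. Let $d_k^+$ and $d_k^-$ count the positive and negative coordinates of $r_k$. We add the two instances of Eq. (5), omitting a term when its $\omega_\pm$ is zero. Since $d_k^++d_k^-\le d$, the Cauchy–Schwarz inequality gives

$$\tau_n\frac{(\omega_++\omega_-)^2}{d}\le\sum_{k<n}\lambda_k(1-\lambda_k)\Big(\frac{\omega_+^2}{d_k^+}+\frac{\omega_-^2}{d_k^-}\Big)\le2\Delta(\omega_++\omega_-).$$

The result follows from $\operatorname{sp}(r_n)=\omega_++\omega_-$. ∎

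A few comments are in order.

- The bound improves on Theorem 1 as soon as $\tau_n>\pi d^2$. It involves neither the number of actions nor a mixing time.
- With $\lambda_k=1/2$ and $v_0=0$, the stopping rule $\operatorname{sp}(Tv_n-v_n)\le\varepsilon$ is met once $n\ge8d\operatorname{sp}(h)/\varepsilon$. Theorem 1 requires $n$ of order $\operatorname{sp}(h)^2/\varepsilon^2$.
- Anchored value iteration has a dimension-free rate $1/n$ (Lee and Ryu, 2025). The worst-case gain from anchoring is thus at most of order $d$.
- Monotonicity is not essential. Let $T$ be nonexpansive for $\|\cdot\|$ with a fixed point $v_*$, for instance a discounted Bellman operator. Apply Eq. (5) to $x_k=(v_k-v_*,v_*-v_k)$, for which $d_k\le d$. This gives $\|Tv_n-v_n\|\le4d\|v_0-v_*\|/\tau_n$, uniformly in the discount factor.

The linear case limits how fast the law of a Markov chain can move.

**Corollary 7 (Total variation speed).** *Let $K$ be a $d\times d$ stochastic matrix with diagonal entries at least $1/2$, and let $G$ be the generator of a continuous-time chain on $d$ states. For every state $x$,*

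$$\sum_y|K^{n+1}(x,y)-K^n(x,y)|\le\frac{8d}{n},\qquad\sum_y\big|(Ge^{tG})(x,y)\big|\le\frac{4d}{t}.$$

**Proof.** Let $Tv=Pv$ with $P$ stochastic, and $\|v_0\|\le1$. Proposition 6 gives $\|r_n\|\le\operatorname{sp}(r_n)\le4d/\tau_n$. For the first claim, take $P=2K-I$ and $\lambda_k=1/2$. For the second, take $P=I+G/c$ with $c$ large enough and $\lambda_k=ct/n$, and let $n\to\infty$. In both cases, maximize over $v_0$. ∎

The closest earlier result that we know is due to Norris et al. (2017, Proposition 1.1). They bound by $d/n$ the probability that a given state is first visited at time $n$, which is a single term of the first sum when that state is absorbing.

### 4.1 Lower bound

**Proposition 8 (Tightness).** *Let $d\ge2$, $\lambda_k\le1/2$ and $t_n\ge1$. There exist an irreducible $d\times d$ stochastic matrix $P$ and a vector $v_0$ with $\|v_0\|\le1$ such that, for $Tv=Pv$,*

$$\operatorname{sp}(Tv_n-v_n)\ge\frac1{50}\min\Big\{\frac1{\sqrt{t_n}},\frac d{t_n}\Big\}.$$

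**Proof.** Write $t=t_n$ and $s_m=2\sin(\pi m/d)$ for $1\le m\le d/2$. We have $s_1\le2\pi/d$ and $s_{m+1}\le2s_m$, and the last of these numbers is at least $\sqrt3$. Take the first $m$ for which $s=s_m\ge t^{-1/2}$. Then $s\le2\pi\max\{1/d,t^{-1/2}\}$.

Let $p=1/(4s^2t)\le1/4$ and $P=(1-p)I+pC$, where $C$ is the cyclic shift. The vector $\varphi(x)=e^{2\mathrm i\pi mx/d}$ is an eigenvector of $P-I$, with eigenvalue $\mu=p(e^{2\mathrm i\pi m/d}-1)$. We have $|\mu|=ps$ and

$$|1+\lambda_k\mu|^2=1-\lambda_kp(1-\lambda_kp)s^2\ge e^{-2\lambda_kps^2},$$

because $\lambda_kps^2\le1/8$. Starting from $\varphi$, every coordinate of the last residual thus has modulus at least $ps\,e^{-ps^2t}=e^{-1/4}/(4st)$.

Starting from the real or the imaginary part of $\varphi$, we get a real residual of norm at least $e^{-1/4}/(4\sqrt2\,st)$. Its span is at least its norm, and $e^{-1/4}/(8\sqrt2\,\pi)>1/50$. ∎

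Theorem 1 and Propositions 6 and 8 together determine the worst case. For every schedule with $\lambda_k\le1/2$ and $t_n\ge1$, it equals $\operatorname{sp}(v_0-h)\min\{t_n^{-1/2},d/t_n\}$ up to universal constants. In this sense, control problems and games are no harder than policy evaluation.

### 4.2 Multichain problems

In a general finite MDP, the optimal gain is a vector $g\in\mathbb R^d$, and (A2) may fail. However, every piecewise affine nonexpansive map has an invariant half-line (Kohlberg, 1980). There is thus $h\in\mathbb R^d$ such that

$$T(h+tg)=h+(t+1)g\qquad\text{for all }t\ge0. \tag{7}$$

The following extension is proved in Appendix A.

**Proposition 9 (Multichain value iteration).** *Let $T$ be the Bellman operator of a finite MDP with $d$ states, let $(g,h)$ satisfy Eq. (7), and let $\lambda_k\le1/2$. For all $n\ge1$,*

$$\|Tv_n-v_n-g\|\le\frac{600\,d\,\|v_0-h\|}{t_n}.$$

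For the same quantity, Lee and Ryu (2025) obtain the rate $n^{-1/2}$ after a burn-in that is inversely proportional to a gap between gains. Proposition 9 has no burn-in, and the instance enters only through $d$ and $\|v_0-h\|$.

## 5. Additive errors

We now let each evaluation of $T$ carry an arbitrary error $e_k$:

$$v_{k+1}=v_k+\lambda_k(Tv_k-v_k+e_k),\qquad\|e_k\|\le\eta. \tag{8}$$

**Proposition 10 (Approximate value iteration).** *Assume (A1), (A2) and $\lambda_k\le1/2$. The iterates of Eq. (8) satisfy*

$$\operatorname{sp}(Tv_n-v_n)\le48d\Big(4\eta+\frac{\operatorname{sp}(v_0-h)}{t_n}\Big)\log\Big(2+\frac{t_n}d\Big).$$

**Proof.** After normalization, Eq. (2) and an induction give

$$\min u_0-\eta t_k\le u_k\le\max u_0+\eta t_k, \tag{9}$$

and the same bounds hold for $Tu_k$. Let $r_k=Tu_k-u_k+e_k$ for $k<n$, and $r_n=Tu_n-u_n$. Both $(u_k,r_k)$ and $(-u_k,-r_k)$ satisfy Eqs. (3) and (4), with $\varepsilon=2\eta$ and $\Delta=\operatorname{sp}(u_0)+2\eta t_n$. We apply Proposition 5 to each and add the two bounds. ∎

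The dimension-free analysis of Bravo et al. (2019) amplifies such errors by $\sqrt{t_n}$. Proposition 10 replaces this factor by $d$, up to a logarithm.

The minimum of the two factors is unavoidable. In the proof of Proposition 8, start from $v_0=0$ and take $e_k=\eta c_k\varphi$, with unit complex numbers $c_k$ that align all contributions to the last residual. Passing to real or imaginary parts gives a span of at least $\eta\min\{\sqrt{t_n},d\}/50$.

## 6. Q-learning

Let $T_0,T_1,\dots$ be independent and identically distributed random maps that satisfy (A1), with mean $T$. We consider

$$v_{k+1}=v_k+\lambda_k(T_kv_k-v_k). \tag{10}$$

Synchronous Q-learning is the case

$$(T_kQ)(s,a)=R_k(s,a)+\max_{a'}Q\big(S_k(s,a),a'\big),$$

where a reward $R_k(s,a)$ and a next state $S_k(s,a)$ are drawn independently for each pair $(s,a)$. The algorithm of Abounadi et al. (2001) also subtracts a common offset from all coordinates. By (A1), this changes neither the residual nor the greedy policy.

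### 6.1 Upper bound

**Proposition 11 (Rate of Q-learning).** *Assume that $T$ satisfies (A2) and that $\|T_kh-Th\|\le\sigma$ almost surely. Let $\delta\in(0,1)$, $B=\sigma+\operatorname{sp}(v_0-h)$ and $L=\log(2dn/\delta)$, and assume $n\ge512L$. With the constant stepsize $\lambda=\frac18(n^2L)^{-1/3}$, the iterates of Eq. (10) satisfy, with probability at least $1-\delta$,*

$$\operatorname{sp}(Tv_n-v_n)\le700\,dB\Big(\frac Ln\Big)^{1/3}\log n.$$

**Proof.** We reduce to Eq. (8) by filtering the noise, as done by Bravo and Cominetti (2024). Normalize $T$ and all $T_k$ with the same pair $(g,h)$, and let $\xi_k=T_ku_k-Tu_k$. Both $T_ku_k-T_k0$ and $Tu_k$ have their coordinates in $[\min u_k,\max u_k]$. Hence $\|\xi_k\|\le\sigma+\operatorname{sp}(u_k)$.

The vectors $\tilde\xi_k=\xi_k1_{\operatorname{sp}(u_k)\le2B}$ are martingale differences bounded by $3B$. Define $w_0=0$ and $w_{k+1}=(1-\lambda)w_k+\lambda\tilde\xi_k$. Each $w_k$ is a weighted sum of the $\tilde\xi_j$, and its squared weights add up to at most $\lambda$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,

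$$\max_{k\le n}\|w_k\|\le\eta:=3B\sqrt{2\lambda L}=\tfrac32B(L/n)^{1/3}.$$

We work on this event. Note that $t_n=\frac18(n/L)^{1/3}\ge1$ and $\eta t_n=3B/16$.

We show by induction that $\operatorname{sp}(u_k)\le2B$ for all $k\le n$. Suppose that this holds for all $j<k$. Then $\tilde\xi_j=\xi_j$ for these $j$, and $y_j=u_j-w_j$ satisfies

$$y_{j+1}=y_j+\lambda(Ty_j-y_j+e_j),\qquad e_j=Tu_j-Ty_j,\qquad\|e_j\|\le\eta.$$

By Eq. (9), $\operatorname{sp}(u_k)\le\operatorname{sp}(y_k)+2\eta\le B+4\eta t_n\le2B$, which completes the induction.

Proposition 10 therefore applies to $y_0,\dots,y_n$. The residuals at $u_n$ and $y_n$ differ by at most $2\eta$ in norm, so

$$\operatorname{sp}(Tu_n-u_n)\le48d\Big(4\eta+\frac B{t_n}\Big)\log n+4\eta=(672\,d\log n+6)\,B\Big(\frac Ln\Big)^{1/3}.\qquad∎$$

For a weakly communicating MDP with rewards in $[0,1]$ and $Q_0=0$, we may take $B=1+2\operatorname{sp}(h)$. The greedy policy is then $\varepsilon$-optimal after $\tilde O(d^3B^3\varepsilon^{-3})$ iterations. The stepsize requires no knowledge of $h$.

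### 6.2 Lower bound

The exponent $1/3$ cannot be improved, even for the quality of the policy. The cause is the overestimation produced by the maximum (Thrun and Schwartz, 1993), which Li et al. (2024) used to prove a lower bound in the discounted case. Small stepsizes forget the initialization too slowly, and large ones make a noisy state look attractive.

**Proposition 12 (Limit of Q-learning).** *For every $n\ge1$, there is a communicating MDP with two states, five state–action pairs and $B\le3$, with the following property. For all deterministic stepsizes in $(0,1]$ and $Q_0=0$, with probability at least $1/48$, the greedy policy of $Q_n$ loses $n^{-1/3}/20$ in gain from one of the states. On this event, $\operatorname{sp}(TQ_n-Q_n)\ge n^{-1/3}/20$.*

The proof uses the next lemma, proved in Appendix B.

**Lemma 13 (Accumulated noise).** *Let $s_0=0$ and $s_{k+1}=\big((1-\lambda_k)^2s_k^2+\lambda_k^2\big)^{1/2}$. If $t_n\ge4$, then $\sum_{k<n}\lambda_ks_k\ge t_n^{3/2}/\sqrt{96n}$.*

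**Proof of Proposition 12.** Let $\varepsilon=n^{-1/3}/20$, $p=1/(2n)$ and $t=t_n$. The MDP is given below, where $\zeta^+$ and $\zeta^-$ are independent uniform signs.

| State | Action | Reward | Next state | $h$ |
|---|---|---|---|---|
| 0 | stay | $0$ | $0$ | $0$ |
| 0 | try | $0$ | $1$ with probability $p$, else $0$ | $-p$ |
| 1 | $+$ | $-\varepsilon+\zeta^+$ | $1$ | $-1-\varepsilon$ |
| 1 | $-$ | $-\varepsilon+\zeta^-$ | $1$ | $-1-\varepsilon$ |
| 1 | quit | $-1$ | $0$ | $-1$ |

The last column solves $Th=h$. Thus $g=0$, $\sigma=1$ and $B\le3$. A policy that plays $+$ or $-$ has gain $-\varepsilon$ from state 1.

With probability at least $1/2$, independently of the rewards, none of the $n$ samples of "try" reaches state 1. In that case $Q_k(0,\cdot)=0$ for all $k\le n$, and

$$Q_n(1,\text{quit})=-1+\prod_{k<n}(1-\lambda_k)\le-(1-e^{-t}). \tag{11}$$

Write $Q_k(1,\pm)=m_k\pm z_k$. Since $\max_aQ_k(1,a)\ge m_k+|z_k|$, we have

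$$z_{k+1}=(1-\lambda_k)z_k+\lambda_k\frac{\zeta_k^+-\zeta_k^-}2,\qquad m_{k+1}\ge m_k+\lambda_k\Big(|z_k|-\varepsilon+\frac{\zeta_k^++\zeta_k^-}2\Big).$$

Hence $m_n\ge Y+M-\varepsilon t$, where $Y=\sum_{k<n}\lambda_k|z_k|$ and $M=\sum_{k<n}\lambda_k(\zeta_k^++\zeta_k^-)/2$.

Each $z_k$ is a weighted sum of independent signs with variance $s_k^2/2$. Its fourth moment is at most three times its squared variance, so Hölder's inequality gives $\mathbb E|z_k|\ge s_k/\sqrt6$. With $A=\sum_{k<n}\lambda_ks_k$, we get $\mathbb EY\ge A/\sqrt6$, while Minkowski's inequality gives $\mathbb EY^2\le A^2/2$. By the Paley–Zygmund inequality, $\mathbb P(Y\ge A/5)\ge1/12$.

Conditionally on all the differences $\zeta_k^+-\zeta_k^-$, the variable $Y$ is fixed and $M$ is symmetric. Therefore, with probability at least $1/48$, Eq. (11) holds together with

$$m_n\ge A/5-\varepsilon t.$$

If $t\le1/(2\varepsilon)$, then $\varepsilon t\le\frac12\min\{t,1\}<1-e^{-t}$. If $t>1/(2\varepsilon)\ge10$, then Lemma 13 gives $A/5\ge t/\sqrt{4800\,n\varepsilon}\ge\varepsilon t$, since $n\varepsilon^3=1/8000$. In both cases $m_n>Q_n(1,\text{quit})$, and the greedy action in state 1 is $+$ or $-$. ∎

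We can now compare Q-learning with other methods.

- For a fixed $d\ge5$ and a small fixed failure probability, Q-learning needs $\tilde\Theta(\varepsilon^{-3})$ samples in the worst case. It is thus not minimax optimal, since model-based methods (Zurek and Chen, 2024) and anchored methods with variance reduction (Lee et al., 2025) achieve $\varepsilon^{-2}$.
- Jin et al. (2024) and Jiao et al. (2026) obtain polynomial rates for variants that use discount factors tending to one. Proposition 11 concerns the undiscounted recursion, which has no contraction to rely on.

## 7. Conclusion

We have shown that, in dimension $d$, the last residual of a relaxed Bellman iteration obeys the same $1/n$ bound as the averaged residuals, up to a factor of order $d$. This determines the worst-case rate of value iteration up to universal constants, and the exponent of Q-learning. Some questions remain open.

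- For Q-learning, our bounds match only in their dependence on $n$, and up to logarithms. Proposition 11 improves on the rate $n^{-1/6}$ when $n$ exceeds roughly $d^6$. We do not know the optimal dependence on $d$.
- We do not know whether the logarithm in Proposition 10 is necessary.
- We have treated synchronous sampling with deterministic stepsizes. Updates along a single trajectory, and stepsizes that adapt to the data, need further arguments.

## Appendix A. Proof of Proposition 9

Let $R=\|v_0-h\|$, $u_k=v_k-h-t_kg$ and $\rho_k=Tv_k-v_k-g$. For $s\ge0$, define

$$U(s,u)=T(h+sg+u)-h-(s+1)g.$$

Then $u_{k+1}=u_k+\lambda_k\rho_k$ and $u_k+\rho_k=U(t_k,u_k)$. Each map $U(s,\cdot)$ satisfies (A1), and $U(s,0)=0$ by Eq. (7). Hence $\|U(s,u)\|\le\|u\|$, which gives $\|u_k\|\le R$ and $\|u_k+\rho_k\|\le R$. Since $T$ is a maximum of affine maps, the coordinates of $U$ are jointly convex in $(s,u)$.

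**Upper bound on $\rho_n$.** A bounded convex function on $[0,\infty)$ is nonincreasing, so $U$ is nonincreasing in $s$. For $k<j$, this gives $U(t_j,u_j)-U(t_k,u_k)\le\max(u_j-u_k)$. Proposition 4 with $\Delta=2R$ yields $\max\rho_n\le8dR/t_n$.

**Lower bound at some iteration.** Write $t=t_n$. Since $\|\rho_n\|\le2R$, we may assume $t>2$. Let $m$ be the first index with $t_m\ge t/2$, so that $t-t_m\ge t/4$. For $m\le k\le n$, set

$$c_k=t/t_k\in[1,2],\qquad x_k=-c_ku_k,\qquad y_k=-c_kU(t_k,u_k).$$

Let $m\le k<j\le n$ and $\theta=t_k/t_j$. By (A1), and then by convexity together with $U(0,0)=0$,

$$U(t_k,u_k)\le U(\theta t_j,\theta u_j)+\max(u_k-\theta u_j)\le\theta U(t_j,u_j)+\max(u_k-\theta u_j).$$

Multiplying by $c_k$ gives $\max(y_j-y_k)\le\max(x_j-x_k)$.

Let $r_k=(x_{k+1}-x_k)/\lambda_k$ for $m\le k<n$, and $r_n=-\rho_n$. For $k<n$, we have

$$r_k=-c_k\rho_k+\frac{t}{t_kt_{k+1}}u_{k+1}.$$

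Thus $\|x_k+r_k-y_k\|=\|r_k+c_k\rho_k\|\le4R/t$ for all $m\le k\le n$. Eqs. (3) and (4) therefore hold from index $m$ on, with $\varepsilon=8R/t$ and $\Delta=4R$.

The first claim of Proposition 5 provides $k\in\{m+1,\dots,n\}$ such that $\max r_k\le24d(8R/t+16R/t)=576dR/t$. Since $c_k\ge1$,

$$\max(-\rho_k)\le(576d+4)R/t. \tag{12}$$

**Propagation to the last iteration.** Fix $j$ with $m\le j<n$, and let $P$ be the transition matrix of a policy that is greedy for $v_j$. Then $Tw\ge Tv_j+P(w-v_j)$ for all $w$. Let $\gamma=g-Pg$ and $K=(1-\lambda_j)I+\lambda_jP$.

The choice $w=h+sg$ gives

$$\rho_j\le(P-I)u_j+(s-t_j)\gamma\qquad\text{for all }s\ge0.$$

Letting $s\to\infty$ shows that $\gamma\ge0$. Taking $s=0$ shows that $u_{j+1}\le Ku_j-\lambda_jt_j\gamma$. The choice $w=v_{j+1}$ gives $\rho_{j+1}\ge K\rho_j-\lambda_j\gamma$. Since $2t_j/t\ge1$, these inequalities imply

$$\frac2tu_{j+1}-\rho_{j+1}\le K\Big(\frac2tu_j-\rho_j\Big).$$

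As $K$ is stochastic, $\max(2u_j/t-\rho_j)$ is nonincreasing for $m\le j\le n$. With Eq. (12), we obtain $\max(-\rho_n)\le(576d+8)R/t\le600dR/t$. ∎

## Appendix B. Proof of Lemma 13

Let $m$ be the first index with $t_m\ge1$, so that $t_m\le2$. The number $s_m$ is the Euclidean norm of the $m$ weights $\lambda_i\prod_{i<l<m}(1-\lambda_l)$. Their sum is $1-\prod_{l<m}(1-\lambda_l)\ge1/2$. Setting $N_k=s_k^{-2}$, we get $N_m\le4n$.

We claim that, for $k\ge m$,

$$\lambda_kN_k\le\tfrac32(N_k-N_{k+1})+6.$$

Minimizing $(1-\lambda)^2/N_k+\lambda^2$ over $\lambda$ shows that $N_{k+1}\le N_k+1$. This proves the claim when $\lambda_kN_k<4$. When $\lambda_kN_k\ge4$, we have $N_k/N_{k+1}=(1-\lambda_k)^2+\lambda_k^2N_k\ge1+2\lambda_k$, and thus $N_k-N_{k+1}\ge\frac23\lambda_kN_k$.

Summing the claim gives $\sum_{m\le k<n}\lambda_kN_k\le12n$. By Hölder's inequality,

$$\frac{t_n}2\le\sum_{m\le k<n}\lambda_k\le\Big(\sum_{k<n}\lambda_ks_k\Big)^{2/3}(12n)^{1/3},$$

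which is the desired bound. ∎
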